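# How Much Can Classifier-Free Guidance Suppress or Amplify a Feature?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the conditional and unconditional covariances of a linear diffusion model commute, classifier-free guidance (CFG) amplifies positive contrastive principal components (CPCs) and suppresses negative ones. We ask what survives without commutation. We consider nondegenerate Gaussian data, exact scores, continuous time and a constant guidance strength $\gamma>0$. Suppose that the ratio of conditional to unconditional variance lies, in every direction, in a window $[r_-,r_+]$ that has positive length and contains $1$. For the DDPM sampler, we show that the factor by which CFG multiplies a variance has, over all dimensions and all such models,

$$\text{infimum}\ \ (1+\gamma+\gamma\sqrt{r_+})^{-2}\qquad\text{and supremum}\ \ (1+\gamma-\gamma\sqrt{r_+})_+^{-2}.$$

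In particular, a class whose CPCs are all positive, and arbitrarily weak, can lose a factor $(1+2\gamma)^2$ of its variance along some direction. If $1$ is interior to the window, every other constant rate of sampler noise, including the probability flow ODE, gives a strictly wider range. For narrow windows we obtain a dimension-free approximation of the guided covariance for each of these samplers, in which the CPC matrix enters through its square. The extremal models are high-dimensional and very ill-conditioned. The inequality behind the DDPM bounds extends, in relative entropy form, to Gaussian-smoothed bounded data.

## 1 Introduction

Diffusion models [1] generate data by removing Gaussian noise. Let $p_c(x;s)$ and $p_{uc}(x;s)$ be the conditional and unconditional densities after noise of variance $s=\sigma^2$ has been added. CFG [2] with strength $\gamma>0$ starts from $\mathcal N(0,TI)$ and integrates

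$$dx=-\frac{1+\eta}{2}\Big[(1+\gamma)\nabla\log p_c(x;s)-\gamma\nabla\log p_{uc}(x;s)\Big]ds+\sqrt\eta\,d\bar W_s \tag{1}$$

from $s=T$ down to $s=0$. The constant $\eta\ge0$ sets the amount of fresh noise. The choice $\eta=0$ is the probability flow ODE, and $\eta=1$ is continuous-time DDPM.

Li, Wang and Qu [3] study this ODE for Gaussian data. They split the guidance into a mean shift and a term that performs contrastive PCA [4]. They solve the dynamics assuming that the covariances $\Sigma_c$ and $\Sigma_{uc}$ have common principal components. As $T\to\infty$, a component with variances $\lambda_c$ and $\lambda_{uc}$ then has its variance multiplied by $(\lambda_c/\lambda_{uc})^\gamma$. Thus the sign of the contrast decides whether a feature grows, and a weak contrast has a weak effect.

Other exact solutions have a similar restriction. The work [5] compares DDPM with the ODE for one-dimensional Gaussians, and [6] solves the stochastic sampler for commuting covariances. For general data, the works [7, 8] relate the guided dynamics to $p_c^{1+\gamma}p_{uc}^{-\gamma}$ through a path integral. In the Gaussian case this yields a bound on the guided covariance $\Sigma_\gamma$,

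$$\Sigma_\gamma^{-1}\succeq(1+\gamma)\Sigma_c^{-1}-\gamma\Sigma_{uc}^{-1}. \tag{2}$$

This bound places no limit on suppression, and it gives no uniform limit on amplification once a variance ratio reaches $1+1/\gamma$. The work [9] uses Girsanov's theorem to measure the overall relative entropy cost of guidance. None of these results determines how far an individual feature can move.

We therefore ask two questions: (i) *if only the range of the variance ratios is known, how much can CFG change the variance of a feature?* and (ii) *which sampler changes it least in the worst case?*

**Contributions.** Our results for Gaussian data are as follows.

- For windows that contain $1$, we find the exact worst-case suppression, amplification and mean shift of DDPM (Theorem 1). The extremes are approached by models whose principal components agree to any prescribed accuracy.
- We solve (1) without commutation in the limit of widely separated scales (Theorem 3). It follows that DDPM is the unique minimax sampler in the family (1) when $1$ is interior to the window (Theorem 4).
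- For weak contrast, we give a formula for $\Sigma_\gamma$ with a dimension-free error, for every $\eta$ (Theorem 5). It determines the limiting range of the ODE of [3] exactly.

Section 4 extends the main inequality beyond Gaussian data. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Linear Diffusion Model

Let $p_c=\mathcal N(\mu_c,\Sigma_c)$ and $p_{uc}=\mathcal N(\mu_{uc},\Sigma_{uc})$ on $\mathbb R^d$, with positive definite covariances. As $T\to\infty$, the output of (1) converges to a nondegenerate Gaussian $\mathcal N(\mu_\gamma,\Sigma_\gamma)$, whose covariance does not depend on the means (Appendix A). We write

$$\|x\|_\bullet^2=x^\top\Sigma_\bullet^{-1}x,\qquad \bullet\in\{c,uc,\gamma\}.$$

### 2.2 Contrast and Gain

The CPCs of [3] at noise level $s$ are the eigenvectors of

$$D_s=(\Sigma_{uc}+sI)^{-1}-(\Sigma_c+sI)^{-1}.$$

A CPC is called positive or negative according to its eigenvalue. If $\Sigma_c\succ\Sigma_{uc}$, then every CPC is positive at every noise level.

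A *window* is an interval $[r_-,r_+]$ with $0<r_-\le1\le r_+$ and $r_-<r_+$. A model lies in the window if

$$r_-\Sigma_{uc}\preceq\Sigma_c\preceq r_+\Sigma_{uc}. \tag{3}$$

The *gain* along $v\neq0$ is $v^\top\Sigma_\gamma v/v^\top\Sigma_cv$. Let $G_\eta^-$ and $G_\eta^+$ be its infimum and supremum over all dimensions, all models in the window and all $v$. Let $M_\eta$ be the corresponding supremum of

$$\|\mu_\gamma-\mu_c\|_c\,/\,\|\mu_c-\mu_{uc}\|_{uc}$$

over models with distinct means. We use $t_+=\max(t,0)$ and $1/0=\infty$.

## 3 Analyzing CFG without Common Principal Components

### 3.1 The Exact Range of DDPM

**Theorem 1.** *For every $\gamma>0$ and every window,*

$$G_1^-=\frac1{(1+\gamma+\gamma\sqrt{r_+})^2},\qquad G_1^+=\frac1{(1+\gamma-\gamma\sqrt{r_+})_+^2},\qquad M_1=\frac{\gamma}{(1+\gamma-\gamma\sqrt{r_+})_+}.$$

*These values are approached by models that satisfy (3) strictly and whose conditional and unconditional principal components agree to any prescribed accuracy.*

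Compared with the commuting case, there are three differences.

- **Positive contrast can suppress.** The answer does not involve $r_-$, so we may take $r_-=1$. For $\gamma=4$ and the window $[1,1.01]$, commuting models have gains between $1$ and about $1.04$. Without commutation the gain can be below $1/81$, although every CPC is positive.
- **Amplification has an exact critical contrast.** Gains and mean shifts are uniformly bounded if and only if $r_+<(1+1/\gamma)^2$. Below this value, Theorem 1 improves the bound $(1+\gamma-\gamma r_+)_+^{-1}$ from (2) whenever $r_+>1$.
- **Nearly common principal components do not suffice.** Checking that the two eigenbases are close cannot by itself justify the commuting formula.

The bounds come from a triangle inequality that needs no window.

**Proposition 2.** *Let $\eta=1$. For any model and any $x$, put $\alpha=\|x-\mu_c\|_c$ and $\beta=\|x-\mu_{uc}\|_{uc}$. Then*

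$$(1+\gamma)\alpha-\gamma\max(\alpha,\beta)\ \le\ \|x-\mu_\gamma\|_\gamma\ \le\ (1+\gamma)\alpha+\gamma\beta. \tag{4}$$

### 3.2 Across Separated Scales, CFG Extrapolates Whitening Filters

To see why (4) cannot be improved, we solve a second family of models. Put $\nu=(1+\eta)/2$. For $\rho>0$, define

$$\phi_\rho(t)=\frac{(1+\rho t)^{\nu\gamma}}{(1+t)^{\nu(1+\gamma)}},\qquad S(\rho)=\nu\gamma\int_0^\infty\frac{\rho\,\phi_\rho(t)}{1+\rho t}\,dt.$$

Let $V(\rho)=\eta\int_0^\infty\phi_\rho^2\,dt$ if $\eta>0$, and $V(\rho)=\rho^\gamma$ if $\eta=0$. These are the mean-shift coefficient and the gain of one-dimensional CFG with variance ratio $\rho$. Set

$$w_c(\rho)=\frac{1+S(\rho)}{\sqrt{V(\rho)}},\qquad w_{uc}(\rho)=\frac{S(\rho)}{\sqrt{\rho V(\rho)}}.$$

**Theorem 3.** *Fix $d$, $\eta\ge0$, vectors $m_c,m_{uc}$, and lower triangular matrices $L_c,L_{uc}$ with positive diagonals. Let $\Lambda=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^d)$ and*

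$$\mu_\bullet=\Lambda m_\bullet,\qquad \Sigma_\bullet=\Lambda(L_\bullet^\top L_\bullet)^{-1}\Lambda,\qquad\bullet\in\{c,uc\}.$$

*Put $\rho_i=(L_{uc})_{ii}^2/(L_c)_{ii}^2$ and $W_\bullet=\operatorname{diag}(w_\bullet(\rho_i))$. As $\epsilon\to0$, the mean and covariance of $\Lambda^{-1}x$, for $x\sim\mathcal N(\mu_\gamma,\Sigma_\gamma)$, converge to those of the Gaussian vector $y$ defined by*

$$W_cL_c(y-m_c)-W_{uc}L_{uc}(y-m_{uc})\sim\mathcal N(0,I). \tag{5}$$

In this limit the coordinates are generated one at a time. Each receives a mean shift that depends on the coarser coordinates already chosen. The view of diffusion as coarse-to-fine autoregression is due to earlier work, notably [10], and the analogous triangular limit of optimal transport appears in [11].

If all $\rho_i=1$, the guided whitening filter is $(1+\gamma)L_c-\gamma L_{uc}$. Take $L_c=I$ and let $L_{uc}$ be a causal filter with transfer function $\ell$. The window restricts the modulus of $\ell$ but not its phase. A frequency where $\ell\approx\sqrt{r_+}$ is amplified, and one where $\ell\approx-\sqrt{r_+}$ is suppressed. The freedom in the phase is the classical unboundedness of triangular truncation [12], which also governs perturbations of Cholesky factors [13].

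### 3.3 DDPM Has the Narrowest Worst-Case Range

**Theorem 4.** *For every $\eta\ge0$ and every window,*

$$G_\eta^-\le G_1^-,\qquad G_1^+\le G_\eta^+\le(1+\gamma-\gamma r_+)_+^{-1}.$$

*If $\eta\ne1$ and $r_-<1<r_+$, then $G_\eta^-<G_1^-$, and also $G_\eta^+>G_1^+$ whenever $G_1^+$ is finite. Moreover, for $\eta\neq1$ and each $r_-<1$, we have $G_\eta^+=\infty$ for some $r_+<(1+1/\gamma)^2$.*

Thus both removing noise from DDPM and adding noise to it worsen the extremes.

### 3.4 Weak Contrast Acts through Its Square

For narrow windows, all the samplers obey one formula. Define

$$H=\int_0^\infty D_s^2\,ds .$$

**Theorem 5.** *For every $\gamma>0$ and $\eta\ge0$ there are $C,\delta_0>0$, independent of the dimension and the model, with the following property. If $\delta\le\delta_0$ and $(1-\delta)\Sigma_{uc}\preceq\Sigma_c\preceq(1+\delta)\Sigma_{uc}$, then*

$$-C\delta\,\Sigma_c^{-1}\ \preceq\ \Sigma_\gamma^{-1}-\Sigma_c^{-1}-\gamma(1+\gamma)H\ \preceq\ C\delta\,\Sigma_c^{-1}. \tag{6}$$

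*As the window shrinks to $\{1\}$, we have $G_\eta^-\to(1+2\gamma)^{-2}$ and $G_\eta^+\to1$.*

The sign-dependent effect described in [3] is contained in the $O(\delta)$ error of (6). The term that can remain of order one is $H$. It is positive semidefinite, so it suppresses whatever the signs of the CPCs.

## 4 Extending the Bound to Nonlinear Models

Proposition 2 has a counterpart for non-Gaussian data, with the square root of relative entropy in place of the Mahalanobis distance.

**Theorem 6.** *Suppose that each of $p_c,p_{uc}$ is the law of a bounded random vector plus an independent nondegenerate Gaussian. Let $p_\gamma^T$ be the output law of (1) with $\eta=1$. Let $\pi$ be any law for which $\alpha^2=\mathrm{KL}(\pi\|p_c)$ and $\beta^2=\mathrm{KL}(\pi\|p_{uc})$ are finite. Then every limit point of $\sqrt{\mathrm{KL}(\pi\|p_\gamma^T)}$ as $T\to\infty$ lies between the two bounds in (4).*

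The assumption covers Gaussians and any bounded dataset sampled with early stopping.

## 5 Discussion and Conclusion

Without common principal components, the signs of the CPCs no longer determine the direction of the effect of CFG. The size of the contrast still limits that effect, and for DDPM we have found the limits exactly.

These are worst-case statements, and we have not tested them on trained models. Ill-conditioning is necessary for the weak-contrast effect. If $\kappa$ is the condition number of $\Sigma_c$ and $\delta\le1/2$, then Appendix E gives

$$H\preceq2\delta^2\big(1+\tfrac14\log\kappa\big)\Sigma_{uc}^{-1}.$$

For $\eta\neq1$ we determine the range exactly only in the limit of narrow windows. For example, when $\gamma=2$ and $r_-<1/2$, our results place the critical contrast of the ODE in $[3/2,2]$, against exactly $9/4$ for DDPM. Its exact value remains open, as does the exact range for intervals that exclude $1$.

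# Appendices

## A The Guided Law as a Least-Energy Problem

For a path $x(s)$ and $\bullet\in\{c,uc\}$, put

$$e_\bullet=(\Sigma_\bullet+sI)^{-1}(x(s)-\mu_\bullet),\qquad a_\bullet=(x(s)-\mu_\bullet)^\top e_\bullet.$$

Write $e_\gamma=(1+\gamma)e_c-\gamma e_{uc}=P_sx-b_s$, where $P_s$ is a matrix and $b_s$ a vector. The sampler is $dx=\nu e_\gamma\,ds+\sqrt\eta\,d\bar W$.

**The limit law.** Let $\Phi'=-\nu\Phi P_s$ with $\Phi(0)=I$. By variation of constants, the output is Gaussian with

$$\mu_{\gamma,T}=\nu\int_0^T\Phi b_s\,ds,\qquad\Sigma_{\gamma,T}=T\,\Phi(T)\Phi(T)^\top+\eta\int_0^T\Phi\Phi^\top ds. \tag{7}$$

Since $P_s-(1+s)^{-1}I$ is integrable, $(1+s)^\nu\Phi(s)$ converges to an invertible matrix. Also $b_s=O(1/s)$. Hence both expressions converge, and the limiting covariance is positive definite. The limit is unchanged if the initial covariance is $TI+O(1)$.

In one dimension, $\Phi(s)=\phi_\rho(s/\Sigma_c)$ with $\rho=\Sigma_c/\Sigma_{uc}$. Applying (7) to $x-\mu_c$ gives

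$$\mu_\gamma=\mu_c+S(\rho)(\mu_c-\mu_{uc}),\qquad\Sigma_\gamma=V(\rho)\Sigma_c. \tag{8}$$

**Least energy.** For a surjective linear map $\mathcal L$ from a Hilbert space to $\mathbb R^d$, we have $v^\top(\mathcal L\mathcal L^*)^{-1}v=\min\{\|h\|^2:\mathcal Lh=v\}$. Applied to (7), this gives

$$(x-\mu_{\gamma,T})^\top\Sigma_{\gamma,T}^{-1}(x-\mu_{\gamma,T})=\min\Big\{\frac{|x(T)|^2}T+\|u\|^2:\ x'=\nu e_\gamma+\sqrt\eta\,u,\ x(0)=x\Big\}. \tag{9}$$

Norms of functions are taken in $L^2[0,T]$. The left side tends to $\|x-\mu_\gamma\|_\gamma^2$.

**Two identities.** Along any such path,

$$a_\bullet'=2e_\bullet^\top x'-|e_\bullet|^2=|x'|^2-|x'-e_\bullet|^2. \tag{10}$$

Now take zero means. Put $a=(1+\gamma)a_c-\gamma a_{uc}$, $f=e_{uc}-e_c=D_sx(s)$ and $\tilde u=u+\sqrt\eta\,e_\gamma$. Since

$$(1+\gamma)|e_c|^2-\gamma|e_{uc}|^2=|e_\gamma|^2-\gamma(1+\gamma)|f|^2,$$

identity (10) gives $a'=|\tilde u|^2-|u|^2+\gamma(1+\gamma)|f|^2$. Also $a(T)=(1+O(1/T))|x(T)|^2/T$, uniformly over paths. Integrating and using (9), we obtain

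$$\|x\|_\gamma^2=(1+\gamma)\|x\|_c^2-\gamma\|x\|_{uc}^2+\lim_{T\to\infty}\inf_{\tilde u}\Big\{\|\tilde u\|^2+\gamma(1+\gamma)\|f\|^2\Big\}, \tag{11}$$

where the path solves $x'=\frac{1-\eta}2e_\gamma+\sqrt\eta\,\tilde u$ with $x(0)=x$. This is a Gaussian form of the path-integral correction in [7, 8]. Dropping the last term proves (2) for every $\eta$.

## B Bounds for DDPM

**Proof of Proposition 2.** For $\eta=1$, every path with square-integrable derivative is allowed in (9), with $u=x'-e_\gamma$. In $\mathbb R^d\oplus L^2[0,T]$, define

$$h_\bullet=\big(x(T)/\sqrt T,\ x'-e_\bullet\big),\qquad\bullet\in\{c,uc\}.$$

The energy in (9) equals $\|(1+\gamma)h_c-\gamma h_{uc}\|^2$.

If $|x(T)|^2/T$ stays bounded, then $a_\bullet(T)=|x(T)|^2/T+o(1)$. Integrating (10) therefore gives

$$\|h_c\|^2=\alpha^2+J+o(1),\qquad\|h_{uc}\|^2=\beta^2+J+o(1), \tag{12}$$

with the *same* $J=\|x'\|^2\ge0$ in both expressions.

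For the upper bound, use the constant path. It has $J=0$, and the triangle inequality gives the claim.

For the lower bound, use the minimizing path, whose energy is bounded as $T\to\infty$. Put $\bar\beta=\max(\alpha,\beta)$. By (12), the square root of the energy is at least

$$(1+\gamma)\sqrt{\alpha^2+J}-\gamma\sqrt{\bar\beta^2+J}-o(1),$$

where the error is uniform in $J$. Since $\bar\beta\ge\alpha$, the main term is nondecreasing in $J$. Its value at $J=0$ is the claimed bound. ∎

**The bounds in Theorem 1.** Condition (3) gives $\|v\|_{uc}\le\sqrt{r_+}\|v\|_c$, and $r_+\ge1$. With zero means, (4) becomes

$$(1+\gamma-\gamma\sqrt{r_+})\|x\|_c\le\|x\|_\gamma\le(1+\gamma+\gamma\sqrt{r_+})\|x\|_c .$$

Matrix inversion reverses the Loewner order, so this bounds the gains as stated.

For general means, take $x=\mu_\gamma$ in (4) and use $\max(\alpha,\beta)\le\sqrt{r_+}\,\alpha+\|\mu_c-\mu_{uc}\|_{uc}$. This yields

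$$(1+\gamma-\gamma\sqrt{r_+})\|\mu_\gamma-\mu_c\|_c\le\gamma\|\mu_c-\mu_{uc}\|_{uc},$$

which bounds $M_1$. Sharpness is proved in Appendix D.

## C Proof of Theorem 3

**Rescaling.** Put $\lambda_i=\epsilon^{2i}$ and $A_\bullet=(L_\bullet^\top L_\bullet)^{-1}$. Define

$$z_i=\frac{x_i}{\sqrt{\lambda_i+s}},\qquad\theta_i(s)=\sqrt{\frac{\lambda_i}{\lambda_i+s}},\qquad\Theta=\operatorname{diag}(\theta_i).$$

In these coordinates the noised data have mean $\Theta m_\bullet$ and covariance

$$\hat A_\bullet(\Theta)=\Theta A_\bullet\Theta+I-\Theta^2.$$

This matrix is uniformly positive definite on the cube $\theta\in[0,1]^d$. We have

$$\hat A_\bullet^{-1}(z-\Theta m_\bullet)=z-\Theta F_\bullet,\qquad F_\bullet=m_\bullet+(A_\bullet-I)\Theta\hat A_\bullet^{-1}(z-\Theta m_\bullet).$$

Let $F(\Theta,z)=(1+\gamma)F_c-\gamma F_{uc}$. It is affine in $z$, with coefficients continuous on the cube. It does not depend on $z_j$ when $\theta_j=0$. The sampler becomes

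$$dz_i=\frac{\frac\eta2z_i-\nu\theta_iF_i(\Theta,z)}{\lambda_i+s}\,ds+\sqrt{\frac{\eta}{\lambda_i+s}}\,d\bar W_i .$$

Writing $Z_i(t)=z_i(\lambda_it)$, its integral form with infinite horizon is

$$Z_i(t)=\xi_i(t)+\nu\int_t^\infty\Big(\frac{1+t}{1+\tau}\Big)^{\eta/2}\,\frac{F_i\big(\Theta(\lambda_i\tau),z(\lambda_i\tau)\big)}{(1+\tau)^{3/2}}\,d\tau. \tag{13}$$

Here the $\xi_i$ are independent stationary Ornstein–Uhlenbeck processes of unit variance in the time $\log(1+t)$. For $\eta=0$ they are constant standard Gaussians. Their joint law does not depend on $\epsilon$, so we use the same $\xi_i$ for all $\epsilon$.

**Stability.** In the time $s$, the Lipschitz constant of the integrand is at most $C\sum_i\lambda_i^{1/2}(\lambda_i+s)^{-3/2}$. Its integral is $2Cd$, independently of $\epsilon$.

Picard iteration therefore gives a unique solution that is bounded and continuous in mean square. By Gronwall's inequality, any bounded process that satisfies (13) up to a uniformly small mean-square residual is uniformly close to this solution, with a constant independent of $\epsilon$.

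The sampler started from $\mathcal N(0,\Lambda^2+TI)$ solves (13) with the integral cut off at $s=T$. Letting $T\to\infty$ shows that the solution of (13) has $\Lambda z(0)\sim\mathcal N(\mu_\gamma,\Sigma_\gamma)$.

**The triangular limit.** For fixed $\tau>0$, as $\epsilon\to0$,

$$\Theta(\lambda_i\tau)\to\Theta^i(\tau)=\operatorname{diag}\big(1,\dots,1,(1+\tau)^{-1/2},0,\dots,0\big),$$

where the middle entry is in position $i$. Define $Z_i^0$ successively in $i$ by (13), with the two arguments of $F_i$ replaced by

$$\Theta^i(\tau)\qquad\text{and}\qquad\big(Z_1^0(0),\dots,Z_{i-1}^0(0),Z_i^0(\tau),0,\dots,0\big).$$

These processes are bounded and continuous in mean square.

Insert $z_j(s)=Z_j^0(s/\lambda_j)$ into (13). For $j<i$ we have $\lambda_i\tau/\lambda_j\to0$. For $j>i$ the coefficient of $z_j$ tends to zero. By dominated convergence, the residual tends to zero uniformly in $t$. Stability gives $z(0)\to y:=Z^0(0)$ in mean square.

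**Identifying the limit.** Let $\bar m_{\bullet,i}$ be the conditional mean of coordinate $i$ under $\mathcal N(m_\bullet,A_\bullet)$, given that the earlier coordinates equal $y_1,\dots,y_{i-1}$. The conditional variance is $v_{\bullet,i}=(L_\bullet)_{ii}^{-2}$.

With $\theta=(1+\tau)^{-1/2}$, the Gaussian conditioning formula shows that the $i$-th entry of $\hat A_\bullet(\Theta^i)^{-1}(z-\Theta^im_\bullet)$ is

$$\frac{z_i-\theta\,\bar m_{\bullet,i}}{\theta^2(v_{\bullet,i}+\tau)} .$$

Consequently $\sqrt{1+t}\,Z_i^0(t)$ is the one-dimensional sampler for the two laws $\mathcal N(\bar m_{\bullet,i},v_{\bullet,i})$. It is driven by $\xi_i$, which is independent of the earlier coordinates. By (8),

$$y_i=\bar m_{c,i}+S(\rho_i)(\bar m_{c,i}-\bar m_{uc,i})+\sqrt{v_{c,i}V(\rho_i)}\;n_i,$$

with independent standard Gaussians $n_i$. Substituting $y_i-\bar m_{\bullet,i}=\sqrt{v_{\bullet,i}}\,[L_\bullet(y-m_\bullet)]_i$ and solving for $n_i$ gives (5). The triangular matrix $W_cL_c-W_{uc}L_{uc}$ has diagonal entries $(v_{c,i}V(\rho_i))^{-1/2}>0$, so (5) determines $y$. ∎

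## D Extremal Models

**Lemma 7.** *Let $r_-<\rho<r_+$, and let $\omega\in\mathbb C$ satisfy $r_-\le|\omega|^2\le r_+$. Put $\chi=|w_c(\rho)-w_{uc}(\rho)\omega|$. Then, for every $\eta\ge0$,*

$$G_\eta^-\le\chi^{-2}\le G_\eta^+,\qquad M_\eta\ge w_{uc}(\rho)/\chi .$$

*The models that witness these inequalities satisfy (3) strictly, and their principal components can be made arbitrarily close.*

*Proof.* By continuity, assume $r_-<|\omega|^2<r_+$.

Let $\psi$ map the unit disk conformally onto the strip $\{\frac12\log r_-<\operatorname{Re}z<\frac12\log r_+\}$, with $\psi(0)=\frac12\log\rho$ and $\psi'(0)>0$. By symmetry and uniqueness, $\psi$ has real Taylor coefficients. The function $e^\psi$ maps the disk onto the annulus $\{r_-<|z|^2<r_+\}$. Hence $\omega=e^{\psi(\tau\zeta)}$ for some $0\le\tau<1$ and $|\zeta|=1$.

Put $\ell(z)=e^{\psi(\tau z)}$. This function is holomorphic near the closed disk and maps it into the annulus. It satisfies $\ell(0)=\sqrt\rho$ and $\ell(\zeta)=\omega$.

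Let $N$ be the $d\times d$ lower shift matrix, and let $L=\ell(N)$. This is a real lower triangular Toeplitz matrix with diagonal $\sqrt\rho$ and inverse $(1/\ell)(N)$. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol, so

$$r_-I\prec L^\top L\prec r_+I .$$

Apply Theorem 3 with $L_c=I$, $L_{uc}=L$ and $m_c=0$. Condition (3) holds strictly for every $\epsilon$. Put

$$L_\gamma=w_c(\rho)I-w_{uc}(\rho)L.$$

As $\epsilon\to0$, the smallest and largest gains tend to $\|L_\gamma\|^{-2}$ and $\|L_\gamma^{-1}\|^2$. The rescaled mean tends to $-w_{uc}(\rho)L_\gamma^{-1}Lm_{uc}$, while $\|\mu_{uc}\|_{uc}=|Lm_{uc}|$. Optimizing over $m_{uc}$ gives $M_\eta\ge w_{uc}(\rho)\|L_\gamma^{-1}\|$.

The unit vector $v=d^{-1/2}(\zeta^{-j})_{j=1}^d$ satisfies $|N^kv-\zeta^kv|\le\sqrt{k/d}$. The coefficients of $\ell$ decay exponentially, so $|Lv-\omega v|\to0$ and $|L_\gamma v|\to\chi$ as $d\to\infty$. A real matrix has the same singular values over $\mathbb C$ as over $\mathbb R$. Hence $\liminf\|L_\gamma\|\ge\chi$ and $\liminf\|L_\gamma^{-1}\|\ge1/\chi$, which proves the inequalities.

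Finally, $\Sigma_c=\Lambda^2$ has the coordinate vectors as its principal components. By (3), the $i$-th eigenvalue of $\Sigma_{uc}$ is comparable to $\epsilon^{2i}$. Its unit eigenvector $u$ therefore satisfies $u^\top\Sigma_cu=O(\epsilon^{2i})$ and $u^\top\Sigma_c^{-1}u=O(\epsilon^{-2i})$. This forces $|u_j|=O(\epsilon^{|i-j|})$. ∎

**The weights near $\rho=1$.** Direct integration, with differentiation under the integral sign, gives

$$S(1)=\gamma,\qquad V(1)=1,\qquad S'(1)=\gamma(1+\gamma)\frac\nu{1+\nu},\qquad V'(1)=\gamma .$$

Therefore $w_c(1)=1+\gamma$, $w_{uc}(1)=\gamma$, and

$$w_c'(1)=w_{uc}'(1)=\gamma(1+\gamma)\,\frac{\eta-1}{2(\eta+3)}. \tag{14}$$

**Proof of Theorem 1.** Let $\rho\to1$ from inside the window. Apply Lemma 7 with $\omega=-\sqrt{r_+}$, and then with $\omega=\min(\sqrt{r_+},1+1/\gamma)$. The resulting values match the bounds of Appendix B. ∎

**Proof of Theorem 4.** The preceding argument works for every $\eta$, so $G_\eta^-\le G_1^-$ and $G_\eta^+\ge G_1^+$. The upper bound on $G_\eta^+$ follows from (2).

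Now let $\eta\ne1$ and $r_-<1<r_+$. The derivative in (14) is nonzero. Move $\rho$ slightly away from $1$ in the direction that increases both weights. To first order they increase by the same amount. Thus $w_c+w_{uc}\sqrt{r_+}$ strictly increases and $w_c-w_{uc}\sqrt{r_+}$ strictly decreases. Lemma 7 with $\omega=\mp\sqrt{r_+}$ gives the two strict inequalities.

The same move takes $w_c/w_{uc}$ strictly below $1+1/\gamma$. Choosing $\omega=\sqrt{r_+}=w_c/w_{uc}$ gives $\chi=0$, and hence $G_\eta^+=\infty$. ∎

For the example in Section 5, $\eta=0$ and $\gamma=2$ give $S(\rho)=2\rho$. At $\rho=1/2$ we get $w_c/w_{uc}=\sqrt2$.

## E Proof of Theorem 5

Take zero means, $\delta\le1/2$ and $\|x\|_c=1$. Constants $C$ depend only on $\gamma$ and $\eta$. We show that the path in (11) may be replaced by the constant path.

**A bound on the CPC matrix.** We have

$$D_s=(\Sigma_c+sI)^{-1}(\Sigma_c-\Sigma_{uc})(\Sigma_{uc}+sI)^{-1}.$$

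The window gives $\|\Sigma_c^{-1/2}(\Sigma_c-\Sigma_{uc})\Sigma_{uc}^{-1/2}\|\le\sqrt2\,\delta$. Hence, for all $v$,

$$|D_sv|^2\le2\delta^2\,k(s)\,\big|\Sigma_{uc}^{1/2}(\Sigma_{uc}+sI)^{-1}v\big|^2,\qquad k(s)=\max_{\lambda\in\operatorname{spec}\Sigma_c}\frac{\lambda}{(\lambda+s)^2}\le\frac1{4s}. \tag{15}$$

The last factor in the first inequality is at most $\|v\|_{uc}^2$, and $\int_0^\infty k\,ds\le1+\frac14\log\kappa$. This proves the estimate quoted in Section 5.

Put $f_0(s)=D_sx$. Since $\int_0^\infty|(\Sigma+sI)^{-1}x|^2ds=x^\top\Sigma^{-1}x$, we also have

$$\|f_0\|^2\le x^\top Hx\le(\|x\|_c+\|x\|_{uc})^2\le4+C\delta. \tag{16}$$

**Freezing the path.** Put $\tilde\nu=(1-\eta)/2\le1/2$. The path in (11) solves

$$x'=\tilde\nu(\Sigma_{uc}+sI)^{-1}x(s)+h,\qquad h=\sqrt\eta\,\tilde u-\tilde\nu(1+\gamma)f .$$

Work in an eigenbasis of $\Sigma_{uc}$. For a coordinate $j$ with eigenvalue $\lambda$, and with $t=s/\lambda$,

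$$x_j(s)-x_j(0)=\big((1+t)^{\tilde\nu}-1\big)x_j(0)+\int_0^s\Big(\frac{\lambda+s}{\lambda+s'}\Big)^{\tilde\nu}h_j(s')\,ds'.$$

Since $2\tilde\nu\le1$, Cauchy–Schwarz bounds the square of the last term by $\lambda(1+t)\log(1+t)\|h_j\|^2$. Both integrals

$$\int_0^\infty\frac{((1+t)^{\tilde\nu}-1)^2}{t(1+t)^2}\,dt,\qquad\int_0^\infty\frac{\log(1+t)}{t(1+t)}\,dt$$

are finite. It follows that

$$\int_0^T\frac{\lambda\,|x_j(s)-x_j(0)|^2}{(\lambda+s)^2}\,\frac{ds}s\le C\Big(\frac{x_j(0)^2}\lambda+\|h_j\|^2\Big).$$

Sum over $j$ and apply (15) with $v=x(s)-x(0)$. This gives $\|f-f_0\|\le C\delta(1+\|f\|+\|\tilde u\|)$. For small $\delta$, (16) lets us absorb $\|f\|$, so that

$$\|f-f_0\|\le C\delta(1+\|\tilde u\|), \tag{17}$$

uniformly in $T$ and $d$.

**Conclusion.** Taking $\tilde u=0$ shows that the infimum in (11) is at most $\gamma(1+\gamma)\|f_0\|^2+C\delta$. For any $\tilde u$, (16) and (17) bound the objective below by

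$$\gamma(1+\gamma)\|f_0\|^2+\|\tilde u\|^2-C\delta(1+\|\tilde u\|)\ \ge\ \gamma(1+\gamma)\|f_0\|^2-C'\delta .$$

As $T\to\infty$, $\|f_0\|^2\to x^\top Hx$. The first two terms of (11) sum to $1+O(\delta)$. This proves (6).

By (6) and (16), $\|x\|_\gamma^2$ lies between $1-C\delta$ and

$$1+4\gamma(1+\gamma)+C\delta=(1+2\gamma)^2+C\delta.$$

Together with Theorems 1 and 4, this gives the two limits. ∎

## F Proof of Theorem 6

Let $\mathbb P_c$ and $\mathbb P_{uc}$ be the path laws on $[0,T]$ of the exact unguided DDPM samplers, started from $p_c(\cdot;T)$ and $p_{uc}(\cdot;T)$. Let $\mathbb P_\gamma$ be the path law of (1). Our assumption makes the scores globally Lipschitz, uniformly in $s$. The reverse-time drifts satisfy $b_\gamma=(1+\gamma)b_c-\gamma b_{uc}$.

We use two standard results.

1. **Time reversal** [14]. Under $\mathbb P_c$ or $\mathbb P_{uc}$, the path is Brownian motion run forward in $s$ from $p_c$ or $p_{uc}$, respectively. Let $\mathbb Q$ be any path law with $x(0)\sim\pi$. The chain rule then gives
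$$\mathrm{KL}(\mathbb Q\|\mathbb P_c)=\alpha^2+J,\qquad\mathrm{KL}(\mathbb Q\|\mathbb P_{uc})=\beta^2+J,$$
where $J\ge0$ is the conditional entropy of $\mathbb Q$, given $x(0)$, relative to Brownian motion.

2. **Girsanov's theorem under finite entropy** [15]. If $\mathbb Q$ has finite entropy relative to one of the three laws, then it has an adapted reverse-time drift $b$, and
$$\mathrm{KL}(\mathbb Q\|\mathbb P_\bullet)=\mathrm{KL}(\mathbb Q_T\|\mathbb P_{\bullet,T})+\tfrac12\,\mathbb E_{\mathbb Q}\|b-b_\bullet\|^2 .$$
Here the subscript $T$ denotes the law of $x(T)$. The formula holds for all three laws, because the drifts grow linearly and finite entropy gives $\mathbb E_{\mathbb Q}\sup_s|x(s)|^2<\infty$.

Let $n_T$ be the density of $\mathcal N(0,TI)$. Writing $p_\bullet(\cdot;T)$ as a mixture of Gaussians with bounded centers shows that, for $T\ge1$ and $\bullet\in\{c,uc\}$,

$$\Big|\log\frac{p_\bullet(x;T)}{n_T(x)}\Big|\le CT^{-1/2}\Big(1+\frac{|x|^2}T\Big).$$

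Thus, if $\mathbb E_{\mathbb Q}|x(T)|^2/T$ stays bounded, all three initial entropies equal $\iota+o(1)$, where $\iota=\mathrm{KL}(\mathbb Q_T\|n_T)$.

In $\mathbb R\oplus L^2(\mathbb Q\otimes ds)$, put $h_\bullet=(\sqrt\iota,(b-b_\bullet)/\sqrt2)$. Then (12) holds, and

$$\mathrm{KL}(\mathbb Q\|\mathbb P_\gamma)=\|(1+\gamma)h_c-\gamma h_{uc}\|^2 .$$

For the upper bound, let $\mathbb Q$ be Brownian motion started from $\pi$. Then $J=0$, and $\pi$ has a finite second moment because $\alpha<\infty$. The triangle inequality and the bound $\mathrm{KL}(\pi\|p_\gamma^T)\le\mathrm{KL}(\mathbb Q\|\mathbb P_\gamma)$ give the claim.

For the lower bound, let $\mathbb Q$ be $\mathbb P_\gamma$ reweighted by $(d\pi/dp_\gamma^T)(x(0))$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P_\gamma)=\mathrm{KL}(\pi\|p_\gamma^T)$, which is bounded as $T\to\infty$ by the upper bound. The Donsker–Varadhan inequality gives

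$$\mathbb E_{\mathbb Q}|x(T)|^2/T\le4\,\mathrm{KL}(\mathbb Q\|\mathbb P_\gamma)+2d\log2 .$$

So (12) applies, and the last step in the proof of Proposition 2 gives the lower bound. ∎
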